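\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[text={150mm,220mm},centering]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\textbf{Statistical inference for stochastic SIS epidemics on unknown graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We study a stochastic susceptible-infectious-susceptible (SIS) epidemic which starts with all $n$ vertices infectious and is observed for a bounded time. On the complete graph, Bu and Xue estimated the infection rate with an error of order $n^{-1/2}$. We ask how much is lost when the graph is unknown. We prove that, given the epidemic counts, the minimax error for the mean infection rate is of exact order $(\log n)^2/\sqrt n$. If weighted directed networks are allowed, the order stays the same even when the history of every vertex is observed. A central limit theorem for an optimal estimator yields tests and confidence intervals which need no knowledge of the network. For short observation windows we find the exact minimax constant: not knowing the graph multiplies the error by $1,3,6,10,\ldots$, with jumps where the length of the window passes $n^{-1/4},n^{-1/6},n^{-1/8},\ldots$. The main tool is a theorem on approximating polynomials by signed mixtures of epidemic curves of undirected graphs.

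\section{Introduction}\label{sec1}

This paper deals with estimating the infection rate of an SIS epidemic whose contact network is not known. A network on $\{1,\ldots,n\}$ is a nonnegative matrix $w=(w_{xy})$ with zero diagonal. The SIS epidemic, or contact process \cite{Lig}, is the Markov process on subsets of $\{1,\ldots,n\}$ with transitions
\[
A_t\to
\begin{cases}
A_t\setminus\{x\} & \text{at rate }\theta,\text{ for }x\in A_t,\\
A_t\cup\{x\} & \text{at rate }\sum_{y\in A_t}w_{xy},\text{ for }x\notin A_t.
\end{cases}
\]
Here $A_t$ is the infectious set, $\theta$ is the recovery rate, and $y$ infects $x$ at rate $w_{xy}$. The \emph{mean infection rate} is
\[
\lambda(w)=\frac1n\sum_{x,y}w_{xy}.
\]
If $w$ is $\beta$ times the adjacency matrix of a graph, then $\lambda(w)$ is $\beta$ times the mean degree. On the complete graph with $\beta=\lambda/n$ it is the usual parameter $\lambda$, up to a factor $1-1/n$.

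Bu and Xue \cite{BX} start the epidemic on the complete graph with every vertex infectious, and estimate $\theta$ and $\lambda$ at rate $n^{-1/2}$. They use two counts: the infectious vertices, and the vertices which have never recovered. Their estimator of $\theta$ works on any network. Their estimator of $\lambda$ inverts the logistic equation, so it depends on homogeneous mixing.

Their initial condition, however, makes $\lambda(w)$ identifiable on every network. A vertex which recovers very early finds its neighbours infectious, so it is reinfected at its full rate. But early reinfections are rare, and later ones depend on degrees, cycles and other unknown features of $w$. Our question is therefore the following. \emph{How accurately can the infection rate be estimated in the experiment of \cite{BX} if the graph is unknown?} We show that the loss is a factor of exact order $(\log n)^2$, and we compute the exact loss for short windows. The statements are in the next section.

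We know of no earlier minimax result for this problem. Di Lauro et al.\ \cite{DL} infer the class of an unknown network from SIS counts by a Bayesian method, validated by simulation. Clum and Mixon \cite{CM} estimate SIR parameters from early infections on locally tree-like graphs. Sridhar and Ghosh \cite{SG} detect vertices of high degree from their reinfection times. Keliger and Horv\'ath \cite{KH} show that recovering the network from deterministic SIS trajectories can be ill-conditioned. Our estimator uses a classical idea, projection on polynomials of logarithmic degree; see Ibragimov \cite{Ib1,Ib2} for analytic signals and Poisson intensities, and also \cite{DT}. Lower bounds in that theory perturb the signal freely within a class of analytic functions. Here each perturbation must come from an epidemic on an actual graph, and this is the main difficulty.

\section{Main results and their applications}\label{sec2}

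Throughout, $A_0=\{1,\ldots,n\}$. We fix $T_0,\Lambda,\Theta>0$ and $\theta\in(0,\Theta]$, and observe the process on $[0,T]$, where $T\le T_0$. Let $\mathcal W_n$ be the set of networks with all row and column sums at most $\Lambda$. Let $\mathcal G_n\subset\mathcal W_n$ consist of those which are multiples of the adjacency matrix of a simple undirected graph. The two counts of \cite{BX} are
\[
X_t=|A_t|,\qquad V_t=|\{x:\ x\in A_u\text{ for all }u\le t\}|.
\]
For a class $\mathcal C$ of networks put
\[
R^{\rm count}(\mathcal C,T)=\inf_{\tilde\lambda}\ \sup_{w\in\mathcal C}E_w\big(\tilde\lambda-\lambda(w)\big)^2,
\]
where $\tilde\lambda$ ranges over functions of $(X_t,V_t)_{t\le T}$. Define $R^{\rm path}(\mathcal C,T)$ in the same way with functions of $(A_t)_{t\le T}$. In both infima $\tilde\lambda$ may depend on $\theta$. Our own estimator does not.

Let $N_t$ be the number of upward jumps of $X$ in $[0,t]$. For an integer $K\ge1$ put
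\[
\Delta_K=\frac{K(K+1)}2,\qquad p_K(t)=\frac{2\Delta_K}{T^2}\,P^{(2,0)}_{K-1}\Big(1-\frac{2t}T\Big),
\]
where $P^{(2,0)}_{K-1}$ is the Jacobi polynomial. Define
\[
\hat\theta=-\frac1T\log\frac{V_T}n,\qquad Z_K=\frac1n\int_0^Tp_K(t)\,dN_t,\qquad \hat\lambda_K=Z_K/\hat\theta .
\]
We truncate $\hat\lambda_K$ to $[0,2\Lambda]$ and set it to $0$ if $V_T\in\{0,n\}$. The estimator $\hat\theta$ is that of \cite{BX}. Our first result gives the optimal rate.

\begin{theorem}\label{thm1}
Let $T=T_0$ and $K_n=\lceil C_0\log n\rceil$, where $C_0=C_0(T_0,\Lambda,\Theta)$ is large enough. There are $c,C>0$ such that, for all large $n$,
\[
\sup_{w\in\mathcal W_n}E_w\big(\hat\lambda_{K_n}-\lambda(w)\big)^2\le C\,\frac{(\log n)^4}n,
\]
while
\[
R^{\rm count}(\mathcal G_n,T_0)\ge c\,\frac{(\log n)^4}n
\quad\text{and}\quad
R^{\rm path}(\mathcal W_n,T_0)\ge c\,\frac{(\log n)^4}n .
\]
\end{theorem}

\begin{remark}
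The first lower bound comes from two graphs with the same rate $\beta$ per edge, which differ on only $o(n)$ vertices. So the loss occurs even if both epidemic rates are known and only the number of edges is to be estimated. The theorem does not determine $R^{\rm path}(\mathcal G_n,T_0)$, for which it gives only the upper bound.
\end{remark}

The next result is a central limit theorem. The limit depends on the network only through $\lambda$.

\begin{theorem}\label{thm2}
Let $T$ and $K_n$ be as in Theorem \ref{thm1}. If $w_n\in\mathcal W_n$ and $\lambda(w_n)\to\lambda>0$, then
\[
\frac{T_0\sqrt n}{\Delta_{K_n}}\big(\hat\lambda_{K_n}-\lambda(w_n)\big)
\]
converges in distribution to $\mathcal N(0,2\lambda/\theta)$.
\end{theorem}

As an application, consider testing $H_0:\lambda(w)=\lambda_0$, where $\lambda_0>0$. The rejection region
\[
\Big\{|\hat\lambda_{K_n}-\lambda_0|>1.96\,\frac{\Delta_{K_n}}{T_0}\sqrt{2\lambda_0/(n\hat\theta)}\Big\}
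\]
has asymptotic level $0.05$, uniformly over the networks in $\mathcal W_n$ which satisfy $H_0$. Likewise,
\[
\hat\lambda_{K_n}\pm1.96\,\frac{\Delta_{K_n}}{T_0}\sqrt{2\hat\lambda_{K_n}/(n\hat\theta)}
\]
is an asymptotic $95\%$ confidence interval, uniformly when $\lambda(w)$ is bounded away from $0$.

Bu and Xue point out that their method does not need a long period of observation. Our last result gives the exact minimax risk when the window shrinks.

\begin{theorem}\label{thm3}
Fix an integer $K\ge1$, and let $T=T_n$ satisfy $nT^{2K}\to\infty$ and $nT^{2K+2}\to0$. Then
\[
\lim_{n\to\infty}nT^2R^{\rm count}(\mathcal G_n,T)=\lim_{n\to\infty}nT^2R^{\rm count}(\mathcal W_n,T)=\frac{2\Lambda}\theta\Big(\frac{K(K+1)}2\Big)^2,
\]
and $\hat\lambda_K$ attains this limit.
\end{theorem}

When the graph is known to be complete, the Fisher information about $\lambda$ is $EN_T/\lambda^2\sim n\theta T^2/(2\lambda)$. The corresponding constant is thus $2\Lambda/\theta$, and not knowing the graph multiplies the root mean square error by a triangular number. For $T=n^{-a}$ the first values are as follows.
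\[
\begin{array}{c|cccc}
a&(\frac14,\frac12)&(\frac16,\frac14)&(\frac18,\frac16)&(\frac1{10},\frac18)\\[2pt]\hline
\text{factor}&1&3&6&10
\end{array}
\]

\section{Proofs of the main results}\label{sec3}

The letters $c,C$ denote positive constants which may depend on $T_0,\Lambda,\theta,\Theta$ and may change from line to line. We first recall three groups of standard facts.

\emph{Orthogonal polynomials} \cite[Chapter IV and Theorem 7.32.1]{Sz}. The orthonormal polynomials for $t\,dt$ on $[0,1]$ have squared values $2(k+1)^3$ at $0$. Their reproducing kernel at $0$, rescaled to $[0,T]$, is $p_K$. Thus $\int_0^Tp_K(t)q(t)\,t\,dt=q(0)$ whenever $\deg q<K$, and
\begin{equation}\label{kernel}
\max_{[0,T]}|p_K|=p_K(0)=\int_0^Tp_K^2\,t\,dt=\frac{2\Delta_K^2}{T^2},\qquad
\int_0^Tp_K^2\,t^2\,dt=\frac{2Tp_K(0)}{2K+1}.
\end{equation}

\emph{Bernstein's theorem} \cite[Chapters 8 and 21]{Tr}. Fix a compact interval and a complex neighbourhood of it. There is $\varrho<1$ such that a function analytic and bounded by $1$ in the neighbourhood is within $C\varrho^K$ of a polynomial of degree less than $K$, in the $C^1$ norm on the interval. Also, a polynomial of degree at most $K$ bounded by $1$ on the interval has coefficient norm at most $e^{CK}$. Here the \emph{coefficient norm} is the sum of the moduli of the coefficients.

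\emph{Relative entropy.} By the likelihood formula for point processes \cite[Chapter VI]{Br} and the inequality $a\log(a/b)-a+b\le(a-b)^2/b$, two laws $P,Q$ with jump intensities $a^i_t,b^i_t$ satisfy
\begin{equation}\label{KL}
\KL(P\|Q)\le\sum_iE_P\int_0^T\frac{(a^i_t-b^i_t)^2}{b^i_t}\,dt .
\end{equation}
Total variation is at most $\sqrt{\KL/2}$. If two laws are within $1/2$ in total variation and their parameters differ by $\delta$, then every estimator has mean square error at least $\delta^2/16$ under one of them. We call this the two-point bound.

\medskip
Let $\eta_t$ be the indicator vector of $A_t$. The intensity of $N$ is $J_t=J(\eta_t)$, where $J(\eta)=\sum_{x,y}w_{xy}(1-\eta(x))\eta(y)$. We call
\[
g_w(t)=\frac{EJ_t}{nt}
\]
the \emph{curve} of $w$.

\begin{proposition}\label{basic}
The following hold uniformly in $n$, $w\in\mathcal W_n$ and $t\le T_0$.

{\rm(a)} $\Var f(\eta_t)\le Ct\sum_x\delta_x(f)^2$, where $\delta_x(f)$ is the largest change in $f$ caused by a flip at $x$. In particular, $\Var J_t\le Cnt$.

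{\rm(b)} $g_w$ is analytic and bounded by $C$ within distance $1/(2\Theta+4\Lambda)$ of $[0,T_0]$. Moreover $g_w(0)=\theta\lambda(w)$ and $g_w(t)\ge c\lambda(w)$.

{\rm(c)} Let $w\ne0$ and let $P_w$ be the law of $(X_t,V_t)_{t\le T}$. Let $Q_w$ be the law of the chain which starts from $(n,n)$ and jumps by $(-1,-1)$, $(-1,0)$, $(1,0)$ at rates $\theta V$, $\theta(X-V)$, $ntg_w(t)$ respectively. Then
\[
\KL(P_w\|Q_w)\le\int_0^T\frac{\Var J_t}{EJ_t}\,dt .
\]
\end{proposition}

\begin{proof}
(a) Let $S_t$ be the semigroup. Couple two copies which initially differ only at $x$, using the same recovery marks and infection arrows. They differ at $y$ at time $t$ with probability at most $(e^{tw})_{yx}$. Since $w$ has operator norm at most $\Lambda$, we get $\sum_x\delta_x(S_tf)^2\le e^{2\Lambda t}\sum_x\delta_x(f)^2$. Flip rates are at most $\theta+\Lambda$, so the quadratic variation of the martingale $u\mapsto S_{t-u}f(\eta_u)$ gives the bound. Finally, $\delta_x(J)\le\sum_y(w_{xy}+w_{yx})$.

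(b) The generator $\mathcal L$ maps a monomial of degree $k$ in $\eta$ to a polynomial of degree at most $k+1$ and coefficient norm at most $k(\theta+2\Lambda)$. Hence $|\mathcal L^kJ|\le2\Lambda n(k+1)!(\theta+2\Lambda)^k$. Taylor expansion at points of $[0,T_0]$ bounds the entire function $EJ_t/n$ by $8\Lambda$ in the stated region. At $0$ this function vanishes and has derivative $\theta\lambda(w)$. For the last claim, $x$ is susceptible and $y$ is infectious at time $t$ if, during $[0,t]$, $x$ has a recovery mark, $y$ has none, and no arrow enters $x$. This has probability at least $ct$.

(c) In the filtration of $(X,V)$, the first two jumps have the same intensities under both laws. Under $P_w$ the intensity of the third is the conditional expectation of $J_t$. Apply \eqref{KL} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm1} and \ref{thm3}]
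Write $p=p_K$, $g=g_w$ and $\lambda=\lambda(w)$. Then
\begin{equation}\label{decomp}
Z_K-\theta\lambda=\frac1n\int_0^Tp\,(dN_t-J_tdt)+\frac1n\int_0^Tp\,(J_t-EJ_t)\,dt+\Big(\int_0^Tp\,g\,t\,dt-g(0)\Big).
\end{equation}
In both theorems $T(1+\log K)/K\to0$. Since $g$ is uniformly Lipschitz, \eqref{kernel} shows that the first term has variance
\[
\frac1n\int_0^Tp^2g\,t\,dt=\big(\theta\lambda+O(T/K)\big)\frac{p(0)}n .
\]
By Proposition \ref{basic}(a), the second term has second moment at most
\[
\frac Cn\Big(\int_0^T|p|\sqrt t\,dt\Big)^2\le\frac{CT(1+\log K)}K\cdot\frac{p(0)}n .
\]
Here we split the integral at $T/K$ and used Cauchy--Schwarz with the two integrals in \eqref{kernel}.

Since $\int_0^T|p|\,t\,dt\le\Delta_K$, the third term is at most $2\Delta_K\sup_{[0,T]}|g-q|$ in modulus, for any polynomial $q$ of degree less than $K$. In Theorem \ref{thm1}, Bernstein's theorem makes this supremum $O(1/n)$ if $C_0$ is large. In Theorem \ref{thm3}, Taylor's formula makes it $O(T^K)=o(1/(T\sqrt n))$. In both cases the square of the third term is $o(p(0)/n)$.

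Next, $V_T$ is binomial with parameters $n$ and $e^{-\theta T}$. For fixed $\epsilon\in(0,1)$, the event $|\hat\theta-\theta|\le\epsilon\theta$ therefore fails with probability $O(1/(nT))$, and the second moment of $\hat\theta-\theta$ on it is $O(1/(nT))$. On this event
\[
|\hat\lambda_K-\lambda|\le\frac{|Z_K-\theta\lambda|+\Lambda|\hat\theta-\theta|}{(1-\epsilon)\theta}.
\]
Since $1/(nT)=o(p(0)/n)$ and $\epsilon$ is arbitrary, we obtain, uniformly on $\mathcal W_n$,
\[
E_w(\hat\lambda_K-\lambda)^2\le\Big(\frac\lambda\theta+o(1)\Big)\frac{2\Delta_K^2}{nT^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Multiply \eqref{decomp} by $\sqrt{n/p(0)}$. The last two terms tend to $0$ in probability. The first is the terminal value of a martingale with jumps at most $\sqrt{p(0)/n}\to0$. Its predictable variation $(np(0))^{-1}\int p^2J_t\,dt$ has mean $\theta\lambda+o(1)$ and standard deviation at most $Cp(0)/\sqrt n\to0$. By the martingale central limit theorem \cite[Section 5.5]{LS}, it converges in law to $\mathcal N(0,\theta\lambda)$. The error of $\hat\theta$ is $O_P(n^{-1/2})$, which is negligible on this scale.
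\end{proof}

For the lower bounds we rescale time so that $\theta=1$. A \emph{block model} consists of a positive probability vector $\pi$ and a nonnegative matrix $W$, with $\pi_iW_{ij}=\pi_jW_{ji}$ and with row sums at most $\Lambda/2$. We attach to it the mean-field equations of \cite{LY} and a curve $g$:
\begin{equation}\label{ODE}
x_i'=-x_i+(1-x_i)(Wx)_i,\quad x_i(0)=1,\qquad g(t)=\frac1t\sum_i\pi_i(1-x_i)(Wx)_i .
\end{equation}

For one block with rate $\ell$, the function $y=1-x$ solves $y'=1-y-\ell y(1-y)$. By induction, its coefficient of $t^k$ has degree exactly $k-1$ in $\ell$, for $k\ge1$. So the coefficient of $t^k$ in $g=\ell y(1-y)/t$ is $\ell$ times a polynomial of degree exactly $k$. The Vandermonde determinant now gives the following fact.
\begin{itemize}
\item[(V)] For $m$ one-block models with distinct positive rates, the vectors of the first $m$ Taylor coefficients of their curves form a basis of $\mathbb R^m$.
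\end{itemize}

This is enough for short windows. On a fixed window we need the following quantitative statement, which is proved in the appendix.

\begin{proposition}\label{approx}
Let $K\ge1$ and let $\varphi$ be a real polynomial of degree at most $K$ with $|\varphi|\le1$ on $[0,T_0]$. There are block models with curves $g_1,\ldots,g_L$ and real numbers $\alpha_1,\ldots,\alpha_L$ such that
\[
\sup_{[0,T_0]}\Big|\varphi-\sum_l\alpha_lg_l\Big|\le Ce^{-K},
\]
and such that $L$, $\sum_l|\alpha_l|$ and the reciprocals of all the masses $\pi_i$ are at most $e^{CK}$.
\end{proposition}

The exponential bound is what allows $K$ to be of order $\log n$. The next proposition turns block models into graphs.

\begin{proposition}\label{graphs}
Let $n$ be large, $\beta=n^{-1/8}$ and $n^{1/4}\le m\le n$. Consider a block model with curve $g$ and all $\pi_i\ge n^{-1/100}$. There is a simple graph with between $m$ and $m+n^{1/100}$ vertices such that, with rate $\beta$ per edge, its row sums are at most $3\Lambda/4$ and its curve is within $n^{-1/30}$ of $g$ on $[0,T_0]$.
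\end{proposition}

\begin{proof}
There are at most $n^{1/100}$ blocks. Give block $i$ exactly $\lceil m\pi_i\rceil$ vertices. Join distinct vertices of blocks $i$ and $j$ independently with probability $W_{ij}/(\beta m\pi_j)$, which is symmetric and less than $1$. By Chernoff's bound, there is an outcome in which, for all $i,j$, every vertex of block $i$ receives total rate $W_{ij}+O(\sqrt\beta\log n)$ from block $j$. Fix this network $w$ and put $\epsilon=n^{1/100}\sqrt\beta\log n=o(n^{-1/30})$. The row sums are at most $\Lambda/2+C\epsilon$.

By Proposition \ref{basic}(a), the covariance of $\eta_t(x)$ and $(w\eta_t)(x)$ is $O(t\sqrt\beta)$. So $u=E\eta_t$ satisfies $u_x'=-u_x+(1-u_x)(wu)_x+O(\epsilon t)$. The solution of \eqref{ODE}, copied to the vertices of each block, satisfies the same relation because $0\le1-x_i\le t$. By Gronwall's inequality the two differ by $O(\epsilon t)$. Hence $E[(1-\eta_t(x))(w\eta_t)(x)]=(1-x_i)(Wx)_i+O(\epsilon t)$ for each vertex of block $i$. Average over the vertices.
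\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm1}]
Let $K=\lfloor c_0\log n\rfloor$, with $c_0$ so small that each quantity bounded by $e^{CK}$ below is at most $n^{1/100}$. Put $r=p_K/p_K(0)$ and $\delta=\kappa\Delta_K/\sqrt n$, where $\kappa$ is a small constant. By \eqref{kernel},
\begin{equation}\label{spike}
r(0)=1,\qquad|r|\le1,\qquad n\delta^2\int_0^{T_0}r^2\,t\,dt=\kappa^2T_0^2/2 .
\end{equation}

\emph{Counts on graphs.} Apply Proposition \ref{approx} to $r$. As is usual for such lower bounds (see \cite{LNS}), we separate the positive and negative coefficients. For each $l$ with $n\delta|\alpha_l|\ge n^{1/4}$, let $H_l$ be the graph of Proposition \ref{graphs} with $m=n\delta|\alpha_l|$. These graphs have $o(n)$ vertices in total.

Fix a small $\ell\in(0,\Lambda)$ and put $d=\lfloor\ell/\beta\rfloor$. Let $G^\pm$ be the disjoint union of the $H_l$ with $\pm\alpha_l>0$, of $\lfloor n/(2d)\rfloor$ complete graphs on $d$ vertices, and of enough isolated vertices to make $n$. With rate $\beta$ per edge, both belong to $\mathcal G_n$. Since $EJ_t$ is additive over components, their curves satisfy, uniformly on $[0,T_0]$,
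\[
g^+-g^-=\delta r+O\big(\delta e^{-K}+\delta n^{1/100-1/30}+Ln^{-3/4}\big)=\delta r+o(n^{-1/2}).
\]
In particular, their mean infection rates differ by $(1+o(1))\delta$.

For both graphs, Proposition \ref{basic} gives $EJ_t\ge c\ell nt$ and $\Var J_t\le C(\ell^2+o(1))nt$, with $c,C$ independent of $\ell$ and $\kappa$. By Proposition \ref{basic}(c), \eqref{KL} and \eqref{spike},
\[
\KL(P^\pm\|Q^\pm)\le C\ell+o(1),\qquad \KL(Q^+\|Q^-)\le C\kappa^2/\ell+o(1).
\]
Choose $\ell$ and then $\kappa$ so small that $P^+$ and $P^-$ are within $1/2$ in total variation. The two-point bound gives $R^{\rm count}(\mathcal G_n,T_0)\ge c\delta^2$.

\emph{Full paths on networks.} Let $\psi=(1-t)(2r-r^2)$. Then $\psi(0)=1$, $\psi'(0)=-1$ and $|\psi|\le C|r|$. So $\varphi=(\psi'+\psi)/t$ is a polynomial of degree at most $2K$, and it is bounded by $CK^4$ by Markov's inequality for derivatives. Apply Proposition \ref{approx} to $\varphi/(CK^4)$ and multiply back. By adding the model $W=0$, whose curve vanishes, we arrange that $\sum_l\alpha_l=1$.

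Let $H_l$ be the graphs of Proposition \ref{graphs} with $m=n/(4L)$. Let $Y_l(t)$ be the infectious fraction of $H_l$, and put $Y=\sum_l\alpha_lY_l$. Then $EY(0)=1$ and $(EY)'+EY=t\varphi+O(n^{-c})$. Together with Proposition \ref{basic}(a), this gives $E(Y(t)-\psi(t))^2\le Cn^{-c}$.

At least $n/2$ vertices remain. They infect nobody, and each receives rate $(\ell/L+h\alpha_l)/|H_l|$ from every vertex of $H_l$, where now $\ell=\Lambda/32$ and $h\in\{0,\delta\}$. For large $n$ we have $\delta|\alpha_l|\le\ell/L$. So these rates are nonnegative, the new row sums are at most $2\ell$, and the column sums are at most $3\Lambda/4+8\ell=\Lambda$. We obtain two networks in $\mathcal W_n$ whose mean infection rates differ by at least $\delta/2$.

The only intensities which differ are those of infection at the remaining vertices. They equal $(1-\eta_t(x))(B+hY)$, where $B=\ell L^{-1}\sum_lY_l$. We always have $|\delta Y|\le B\le\ell$. Outside an event of probability at most $Le^{-cn/L}$, a fraction at least $e^{-T_0}/2$ of every $H_l$ never recovers, and then $B\ge c$. Since $P(\eta_t(x)=0)\le t$, \eqref{KL} bounds the relative entropy of the two path laws by
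\[
Cn\delta^2\int_0^{T_0}\big(t\psi^2+n^{-c}\big)dt+o(1)\le C\kappa^2+o(1).
\]
For small $\kappa$ the two-point bound applies again.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm3}]
It suffices to treat $\mathcal G_n$. For $1\le i\le K$, let $g_i$ be the curve of the complete graph on $d_i=\lfloor\Lambda/(i\beta)\rfloor$ vertices with rate $\beta$ per edge. As $\beta\to0$, Kurtz's law of large numbers \cite{Ku} shows that $g_i(t)$ converges, for $t>0$, to the one-block curve with rate $\Lambda/i$. By Proposition \ref{basic}(b) and Vitali's theorem, the Taylor coefficients converge too. Fact (V) holds for any distinct positive rates. So for every small $\beta$, which we now fix, the vectors of the first $K$ Taylor coefficients of $g_1,\ldots,g_K$ are independent. Fix $\pi_i>0$ with $\sum_i\pi_i<1$, and put $g_0=\sum_i\pi_ig_i$ and $\lambda_0=g_0(0)$.

Let $q$ be a polynomial of degree less than $K$. By independence, there are $\pi_i^q=\pi_i+O(T^{-K}n^{-1/2})=\pi_i+o(1)$ such that the Taylor polynomial of order $K-1$ of $\sum_i\pi_i^qg_i-g_0$ is $q(t/T)/(T\sqrt n)$. The remainder is $O(n^{-1/2})$ on $[0,T]$. Take $\lfloor n\pi_i^q/d_i\rfloor$ copies of the $i$th complete graph for each $i$, and add isolated vertices. The curve of the resulting member of $\mathcal G_n$ is
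\[
g^q(t)=g_0(t)+\frac{q(t/T)+o(1)}{T\sqrt n},\qquad 0\le t\le T.
\]
By Proposition \ref{basic}, $\KL(P^q\|Q^q)=O(T)\to0$. For bounded loss functions we may therefore replace $P^q$ by $Q^q$.

The likelihood ratio $dQ^q/dQ^0$ is that of two Poisson processes with intensities $ntg^q$ and $ntg^0$. Since $T\sqrt n\to\infty$, the ratio $g^q/g^0$ tends to $1$ uniformly. Expanding its logarithm gives, under $Q^0$,
\[
\log\frac{dQ^q}{dQ^0}=\langle q,\zeta_n\rangle-\frac12\|q\|^2+o_P(1),\qquad\|q\|^2=\frac1{\lambda_0}\int_0^1q(u)^2u\,du,
\]
where $\zeta_n$ converges in law to a standard Gaussian vector for this norm. The normalized parameter $T\sqrt n(g^q(0)-g^0(0))$ tends to $q(0)$. By \eqref{kernel} with $T=1$, the functional $q\mapsto q(0)$ has squared norm $2\lambda_0\Delta_K^2$.

Under these conditions, the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW} says that the lower limit of the normalized minimax risk for the loss $\min(u^2,b)$ is at least the mean of this loss under $\mathcal N(0,2\lambda_0\Delta_K^2)$. Let $b\to\infty$. Finally, taking $\beta$ small and $\pi_1$ close to $1$ makes $\lambda_0$ arbitrarily close to $\Lambda$.
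\end{proof}

It remains to prove Proposition \ref{approx}. The idea is to allow complex rates and masses at first. Equation \eqref{ODE} then has rational solutions with a movable pole, and by Cauchy's formula these generate polynomials at exponential cost. The rates needed for this are not symmetric. We restore symmetry by doubling the blocks and by an algebraic cancellation. Analytic continuation then takes us back to positive rates and masses, again at exponential cost.

\appendix
\section{Proof of Proposition \ref{approx}}

\begin{proof}[Proof of Proposition \ref{approx}]
Functions are considered on $[0,T_0]$, and a prime always means $d/dt$. Call $(x,h)$ a \emph{pair} if $x'=-x+(1-x)h$ and $x(0)=1$. For a complex matrix put $\|W\|=\max_i\sum_j|W_{ij}|$. We use the following stability property.
\begin{itemize}
\item[(S)] For each $R$ there are $\delta_0,C>0$ as follows. Suppose that $\|W\|\le R$, that $(\tilde x_i,\tilde h_i)$ are pairs bounded by $2$, and that $|\tilde h_i-(W\tilde x)_i|\le\delta\le\delta_0$ for all $i$. Then the solution of \eqref{ODE} exists on $[0,T_0]$, and $|(1-x_i)(Wx)_i-(1-\tilde x_i)\tilde h_i|\le C\delta t$.
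\end{itemize}
Indeed, Gronwall's inequality gives $|x_i-\tilde x_i|\le C\delta t$ as long as all $|x_i|\le3$, hence on the whole interval if $\delta_0$ is small. Also $|1-\tilde x_i|\le8t$.

Put $s=t/(1+t)$ and $x_*=1-s$, so that $s'=(1-s)^2$. Solving the equation of a pair for $h$ shows that
\begin{equation}\label{pair}
x_a=x_*-sa,\qquad h_a=x_*-\frac{a/s+a'}{1+a}
\end{equation}
is a pair whenever $a$ is analytic, $a(0)=0$ and $1+a$ does not vanish.

Let $\epsilon\in(0,1/10)$ be a small constant, to be fixed in Step 4. Let $\mathcal E$ be the space of series $f=f_0x_*+\sum_{k\ge2}f_ks^k$ with finite norm
\[
\|f\|=|f_0|+\sum_{k\ge2}|f_k|\epsilon^{1-k}.
\]
This norm dominates the supremum on $[0,T_0]$.

Let $d\ge20$, and let $F$ be a real polynomial in $s$ which is divisible by $s^{20}$, has degree at most $d$, and has coefficient norm at most $e^d$. In Steps 1--4 we approximate $(F'+F)/t$ within $e^{-d}$, with all the quantities in the proposition bounded by $e^{Cd}$. An integer $M\ge d$ will be chosen in Step 4.

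\medskip\noindent\emph{Step 1: rational solutions.}
For complex $c$ with $|c|\le\epsilon$, put $u_c=\frac32cs^2/(1+cs)$. Then
\begin{equation}\label{rational}
\xi_c=x_*+u_c,\qquad\chi_c=(1+3c)x_*+\tfrac23(1+c)^2u_c-\tfrac23(1-c+c^2)u_{-c/2}
\end{equation}
is a pair. To check this, take $1+a=(1-cs/2)/(1+cs)$ in \eqref{pair}. This gives $x_a=\xi_c$ and
\[
h_a=x_*+\frac{3c/2}{1-cs/2}+(1-s)^2\Big(\frac{c/2}{1-cs/2}+\frac c{1+cs}\Big).
\]
One obtains $h_a=\chi_c$ by inserting, for $b=c$ and $b=-c/2$,
\[
\frac1{1+bs}=1-bs+\frac{b^2s^2}{1+bs},\qquad\frac{(1-s)^2}{1+bs}=1-(2+b)s+\frac{(1+b)^2s^2}{1+bs}.
\]
The point of \eqref{rational} is that $\chi_c$ is a combination of $\xi_0,\xi_c,\xi_{-c/2}$ with bounded coefficients.

Let $c_0=0$ and $c_j=\epsilon e^{2\pi\ii j/M}$ for $1\le j\le M$. Write $\xi=(\xi_{c_j})_{0\le j\le M}$, and let $e_0,\ldots,e_M$ be the standard basis. Define a linear map $\sigma:\mathcal E\to\mathbb C^{M+1}$ by
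\[
\sigma(f)=f_0e_0+\frac2{3M}\sum_{k=2}^{M+1}(-1)^kf_k\sum_{j=1}^Mc_j^{1-k}(e_j-e_0).
\]
Since $u_c=\frac32\sum_{k\ge2}(-1)^kc^{k-1}s^k$, we have $\sigma(s^k)\cdot\xi=s^k\sum_{m\ge0}(-\epsilon s)^{mM}$ for $2\le k\le M+1$. Therefore
\begin{equation}\label{sigma}
|\sigma(f)\cdot\xi-f|\le2\epsilon^M\|f\|,\qquad\sum_j|\sigma(f)_j|\le2\|f\|,\qquad|\sigma(f)_j|\le\frac{\|f\|}M\quad(j\ge1).
\end{equation}
Let $D$ be the matrix whose row $j$ is
\[
(1+3c_j)e_0+\tfrac23(1+c_j)^2(e_j-e_0)-\tfrac23(1-c_j+c_j^2)\,\sigma(u_{-c_j/2}).
\]
Its row $0$ is $e_0$. Put $m_0=M$ and $m_j=1$ for $j\ge1$. As $\|u_{-c_j/2}\|\le3/2$, we get from \eqref{sigma}, with an absolute constant $C$,
\begin{equation}\label{D}
|(D\xi)_j-\chi_{c_j}|\le C\epsilon^M,\qquad\sum_l|D_{jl}|\le C,\qquad\sum_lm_l|D_{lj}|\le Cm_j .
\end{equation}

\medskip\noindent\emph{Step 2: a balanced family of pairs.}
Let $\mathcal A$ be the compact set of polynomials $a=\sum_{i=1}^4z_is^{n_i}$ with $3\le n_i\le d$ and $|z_i|\le\tau$. The norm $\sum_k|f_k|\epsilon^{-k}$ on power series $\sum_kf_ks^k$ is submultiplicative. So we can take $\tau=e^{-Cd}$, with $C$ depending only on $\epsilon$, such that $x_a,h_a\in\mathcal E$ and $\|x_a\|,\|h_a\|\le2$ for all $a\in\mathcal A$. Write $f\wedge g$ for the function $f(s)g(\tilde s)-g(s)f(\tilde s)$ of two variables.

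We claim that there are a complex measure $\mu$ on $\mathcal A$ of total variation at most $1$ and a number $\gamma\ge e^{-Cd}$, both independent of $M$, such that
\begin{equation}\label{claim}
\int x_a\,d\mu=\gamma F,\qquad\int h_a\wedge x_a\,d\mu=0 .
\end{equation}
The claim is proved at the end of the appendix. Since $\sigma$ is a linear function of finitely many Taylor coefficients, the second identity shows that the matrix
\[
S=\int\sigma(h_a)\sigma(x_a)^{\mathsf T}d\mu
\]
is symmetric. Also $\sum_{j,l}|S_{jl}|\le16$. By Carath\'eodory's theorem, we may replace $\mu$ by a measure with $O(M^2)$ atoms, of masses $\pi_a$ with $\sum|\pi_a|\le1$, which gives the same $S$ and the same $\int x_a\,d\mu$. We then discard the atoms with $|\pi_a|<\epsilon^M$, leaving $S$ unchanged.

\medskip\noindent\emph{Step 3: a symmetric complex model.}
Take one block of mass $\pi_a$ for each remaining atom $a$. For each $0\le j\le M$, take two blocks $(j,\pm)$ of masses $\pm m_j$. (This doubling is modelled on the one used for nonreciprocal dynamics in statistical physics \cite{MSR}.) Define a symmetric matrix $\Gamma$ by $\Gamma_{a,\tilde a}=0$ and
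\begin{align*}
\Gamma_{a,(j,\nu)}=\Gamma_{(j,\nu),a}&=\one_{\{\nu=+\}}\frac{\sigma(h_a)_j}{m_j},\\
\Gamma_{(j,\nu),(l,\tilde\nu)}&=\one_{\{\tilde\nu=+\}}\frac{D_{jl}}{m_l}+\one_{\{\nu=+\}}\frac{D_{lj}}{m_j}-\one_{\{\nu=\tilde\nu=+\}}\frac{S_{jl}}{m_jm_l}.
\end{align*}
For blocks $b,\tilde b$ put $W_{b\tilde b}=\Gamma_{b\tilde b}\pi_{\tilde b}$, where $\pi_{\tilde b}$ is the mass of $\tilde b$. By \eqref{sigma} and \eqref{D}, $\|W\|$ is bounded by an absolute constant.

Assign the pair $(x_a,h_a)$ to block $a$ and the pair $(\xi_{c_j},\chi_{c_j})$ to both blocks $(j,\pm)$. Call this assignment $(\tilde x,\tilde h)$. The terms containing $D_{lj}$ cancel between $(l,+)$ and $(l,-)$, so
\[
(W\tilde x)_a=\sigma(h_a)\cdot\xi,\qquad
(W\tilde x)_{(j,\nu)}=(D\xi)_j+\frac{\one_{\{\nu=+\}}}{m_j}\Big(\sum_a\pi_a\sigma(h_a)_jx_a-(S\xi)_j\Big).
\]
By \eqref{sigma}, \eqref{D} and the definition of $S$, we have $|\tilde h_b-(W\tilde x)_b|\le CM^2\epsilon^M\le C\epsilon$ with absolute constants. Evaluating at $t=0$ shows that every row sum $\rho_b$ of $W$ is within $C\epsilon$ of $1$.

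For small $\epsilon$ we can apply (S). In $\sum_b\pi_b(1-\tilde x_b)\tilde h_b$ the blocks $(j,\pm)$ cancel, and $(1-x_a)h_a=x_a'+x_a$. Since $\sum_b|\pi_b|\le4M+1$, the function $g$ defined by \eqref{ODE} for this complex model satisfies
\begin{equation}\label{complexcurve}
g=\gamma\,\frac{F'+F}t+O(M^3\epsilon^M).
\end{equation}

\medskip\noindent\emph{Step 4: return to block models.}
For a complex number $\zeta$ define the real polynomial
\[
\zeta[z]=(1+z^2)|\zeta|+z\operatorname{Im}\zeta-z^2\operatorname{Re}\zeta .
\]
Then $\zeta[\ii]=\zeta$, and $\zeta[z]\ge|\zeta|/2$ for real $z$. For $|z|\le2$ we have $|\zeta[z]|\le11|\zeta|$ and $|\zeta[z]-1|\le11|\zeta-1|$.

Consider the model with masses $\pi_b[z]$ and with off-diagonal rates
\[
W_{b\tilde b}(z)=z^8\,\Gamma_{b\tilde b}[z]\,\pi_{\tilde b}[z].
\]
Choose its diagonal so that row $b$ has sum $z^4\rho_b[z]$. At $z=\ii$ this is the model of Step 3. For $|z|\le2$, $\|W(z)\|$ is at most an absolute constant $R$. There is $z_0=z_0(\Lambda)>0$ such that, for $0<z\le z_0$, the diagonal entries are at least $z^4/4-Cz^8\ge0$ and the row sums are at most $\Lambda/2$. For these $z$, normalizing the masses gives a block model, and its masses are at least $c\epsilon^M/M$.

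Let $U=\{|\operatorname{Re}z|<\epsilon,\ |\operatorname{Im}z|<1+\epsilon\}$. For $z\in U$, all row sums of $W(z)$ are within $C\epsilon$ of a single number $\ell\in[0,1]$, with $C$ absolute. Assign to every block the pair $(x,\ell x)$, where $x$ is the one-block solution with rate $\ell$. We now fix $\epsilon$, depending only on $T_0$, so small that (S) applies both here and in Step 3. It follows that the function $g(z,t)$ defined by \eqref{ODE}, with the unnormalized masses $\pi_b[z]$, exists for $z\in U$ and is bounded by $CM$. It is analytic in $z$, since the equations are polynomial in $z$.

Let $\Phi$ map $U$ conformally onto the unit disc, with $\Phi(0)=0$ and positive derivative at $0$. It is real on the real axis. Fix $v>0$ with $|\Phi(\ii)|+3v<1$ and $\Phi^{-1}(v)\le z_0$. Interpolate $g(\Phi^{-1}(\cdot),t)$ at the points $vl/L$, $1\le l\le L$, and evaluate at $\Phi(\ii)$. Hermite's remainder formula \cite[Chapter 11]{Tr} on the circle of radius $1-v$ gives, with $z_l=\Phi^{-1}(vl/L)$,
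\[
\Big|g(\ii,t)-\sum_{l=1}^L\kappa_l\,g(z_l,t)\Big|\le CM\Big(\frac{|\Phi(\ii)|+v}{1-2v}\Big)^L .
\]
The Lagrange weights $\kappa_l$ do not depend on $t$, and
\[
\sum_l|\kappa_l|\le\sum_l\frac{(L/v)^{L-1}}{(l-1)!\,(L-l)!}\le e^{CL}.
\]
Take $L$ to be a large constant multiple of $M$, so that the remainder is at most $\epsilon^M$. Then take $M$ to be a large constant multiple of $d$, so that this error and the one in \eqref{complexcurve} add up to at most $\gamma e^{-d}$. Divide by $\gamma$, normalize the masses, and take real parts of the coefficients. This gives the announced approximation of $(F'+F)/t$.

\medskip\noindent\emph{Step 5: general polynomials.}
By (V), we can subtract from $\varphi$ a combination of $20$ fixed one-block curves, with coefficients at most $e^{CK}$, so that the difference $\tilde\varphi$ is $O(t^{20})$. Let
\[
\Psi(t)=\int_0^te^{u-t}u\,\tilde\varphi(u)\,du,\qquad\text{so that}\quad\frac{\Psi'+\Psi}t=\tilde\varphi .
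\]
As a function of $s$, $\Psi/s^{20}$ is analytic and bounded by $e^{CK}$ in a fixed neighbourhood of $[0,T_0/(1+T_0)]$. By Bernstein's theorem it is within $e^{-K}$, in the $C^1$ norm, of a real polynomial $q$ of degree at most $CK$ and coefficient norm at most $e^{CK}$. Then $F=s^{20}q$ satisfies $|(F'+F)/t-\tilde\varphi|\le Ce^{-K}$. Apply Steps 1--4 to $F$, with $d$ a large constant multiple of $K$.
\end{proof}

We finish with the claim used in Step 2.

\begin{proof}[Proof of Equation \eqref{claim}]
Let $1\le k\le4$ and $a=\sum_{i=1}^kz_is^{n_i}$. By Cauchy's formula, the coefficient of $z_1\cdots z_k$ in $(x_a,\,h_a\wedge x_a)$ is the integral of this expression against a measure on $\mathcal A$ of total variation at most $\tau^{-4}$. So it suffices to write $(F,0)$ as a linear combination of these coefficients with total absolute weight at most $e^{Cd}$.

For $k\ge2$ the first component of the coefficient vanishes, since $x_a$ is affine in $a$. Write $\Omega\equiv0$ if $(0,\Omega)$ is a combination of the coefficients with $k\in\{2,3,4\}$, with total absolute weight at most $d^C$. Below there are a bounded number of rounds of deduction, each combining $O(d)$ earlier relations with multipliers $O(d^2)$. So a bound of this form is preserved. Our aim is to show that
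\begin{equation}\label{goal}
s^{N-1}\wedge x_*\equiv0\qquad(18\le N\le d+1).
\end{equation}

By \eqref{pair}, the part of $h_a$ of degree $k\ge1$ in $a$ is $(-1)^k\big(a^k/s+(a^k)'/k\big)$. Fix $18\le N\le d+3$ and put
\[
P(m)=s^{N-m-1}\wedge s^{m+1},\qquad Q(m)=(s^{N-m})'\wedge s^{m+1}.
\]
Let $k\in\{2,3,4\}$ and $n_1+\cdots+n_k=N$, with all $n_i\ge3$. The coefficient of $z_1\cdots z_k$, divided by $(-1)^k(k-1)!$, gives
\begin{equation}\label{relation}
k\,s^{N-1}\wedge x_*+(s^N)'\wedge x_*+\sum_{i=1}^k\Big(P(n_i)+\frac{Q(n_i)}{k-1}\Big)\equiv0 .
\end{equation}

Let $3\le m\le N-10$ and $k\in\{3,4\}$. Subtract two instances of \eqref{relation}, one with $(n_1,n_2)=(m+1,3)$ and one with $(n_1,n_2)=(m,4)$, the other parts being equal. We find that the increment of $P+Q/(k-1)$ from $m$ to $m+1$ is equivalent to its increment from $3$ to $4$. Using both values of $k$ and summing, we get
\[
P(m)\equiv P_0+mP_1,\qquad Q(m)\equiv Q_0+mQ_1\qquad(3\le m\le N-9),
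\]
where $P_1=P(4)-P(3)$, $P_0=P(3)-3P_1$, and likewise for $Q$.

Insert this in \eqref{relation} for the parts $(9,N-9)$, $(3,6,N-9)$ and $(3,3,3,N-9)$. For $k=2,3,4$ we obtain
\[
k\big(s^{N-1}\wedge x_*+P_0\big)+\frac{Q_0+NQ_1}{k-1}+\big((s^N)'\wedge x_*+NP_1+Q_0\big)\equiv0 .
\]
The functions $k$, $1/(k-1)$ and $1$ are linearly independent on $\{2,3,4\}$. With $\omega_N=(s^{N-1}\wedge x_*)/(N-2)$, it follows that
\begin{equation}\label{three}
P_0\equiv-(N-2)\omega_N,\qquad Q_0\equiv-NQ_1,\qquad(s^N)'\wedge x_*+NP_1+Q_0\equiv0 .
\end{equation}
Antisymmetry gives $P(7)+P(N-9)=0$, so $P_1\equiv2\omega_N$. Therefore
\begin{equation}\label{monomials}
s^i\wedge s^j\equiv(j-i)\,\omega_{i+j}\qquad(i\ge8,\ j\ge4,\ 18\le i+j\le d+3).
\end{equation}

Now let $N\le d+1$ and $m\in\{3,4\}$. By \eqref{three}, \eqref{monomials} and $s'=(1-s)^2$,
\[
-Q_1\equiv\frac{Q(m)}{N-m}\equiv(2m+2-N)(\omega_N-2\omega_{N+1}+\omega_{N+2})+2(\omega_{N+1}-\omega_{N+2}).
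\]
Comparing the two values of $m$ gives $\omega_N-2\omega_{N+1}+\omega_{N+2}\equiv0$, and then $Q_0\equiv2N(\omega_{N+1}-\omega_{N+2})$. Hence
\[
(s^N)'\wedge x_*=N\big((N-2)\omega_N-2(N-1)\omega_{N+1}+N\omega_{N+2}\big)\equiv-Q_0 .
\]
The last relation in \eqref{three} now reads $2N\omega_N\equiv0$, which proves \eqref{goal}.

Finally, combine the coefficients with $k=1$ to form the derivative of $(x_a,\,h_a\wedge x_a)$ at $a=0$ in the direction $-F/s$. This uses total weight at most $e^d$ and gives
\[
(F,\ H\wedge x_*),\qquad H=F/s^2+(F/s)'-F .
\]
The polynomial $H$ is divisible by $s^{18}$, has degree at most $d$, and has coefficient norm at most $Cde^d$. By \eqref{goal}, $(0,H\wedge x_*)$ is a combination of the coefficients with $k\ge2$ of total weight at most $e^{Cd}$. Subtracting it leaves $(F,0)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Br} Br\'emaud, P. (1981). \emph{Point Processes and Queues.} Springer, New York.
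\bibitem{BX} Bu, H. and Xue, X. (2020). Statistical inference for unknown parameters of stochastic SIS epidemics on complete graphs. arXiv:2007.09323.
\bibitem{CM} Clum, C. and Mixon, D. G. (2020). Parameter estimation in the SIR model from early infections. arXiv:2008.04286.
\bibitem{DT} Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Foundations of Computational Mathematics} \textbf{19}, 297--331.
\bibitem{DL} Di Lauro, F., Croix, J.-C., Dashti, M., Berthouze, L. and Kiss, I. Z. (2019). Network inference from population-level observation of epidemics. arXiv:1906.10966.
\bibitem{Ib1} Ibragimov, I. A. (1998). On estimation of analytic functions. \emph{Studia Scientiarum Mathematicarum Hungarica} \textbf{34}, 191--210.
\bibitem{Ib2} Ibragimov, I. A. (2018). An estimation problem for the intensity density of Poisson processes. \emph{Zapiski Nauchnykh Seminarov POMI} \textbf{474}, 139--148.
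\bibitem{KH} Keliger, D. and Horv\'ath, I. (2025). Why is it easier to predict the epidemic curve than to reconstruct the underlying contact network? arXiv:2506.00059.
\bibitem{Ku} Kurtz, T. (1978). Strong approximation theorems for density dependent Markov chains. \emph{Stochastic Processes and their Applications} \textbf{6}, 223--240.
\bibitem{LY} Lajmanovich, A. and Yorke, J. A. (1976). A deterministic model for gonorrhea in a nonhomogeneous population. \emph{Mathematical Biosciences} \textbf{28}, 221--236.
\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} \textbf{113}, 221--253.
\bibitem{Lig} Liggett, T. M. (1985). \emph{Interacting Particle Systems.} Springer, New York.
\bibitem{LS} Liptser, R. Sh. and Shiryayev, A. N. (1989). \emph{Theory of Martingales.} Kluwer, Dordrecht.
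\bibitem{MSR} Martin, P. C., Siggia, E. D. and Rose, H. A. (1973). Statistical dynamics of classical systems. \emph{Physical Review A} \textbf{8}, 423--437.
\bibitem{SG} Sridhar, A. and Ghosh, A. (2026). Finding super-spreaders in SIS epidemics. arXiv:2602.12568.
\bibitem{Sz} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, Providence.
\bibitem{Tr} Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice.} SIAM, Philadelphia.
\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes.} Springer, New York.
\end{thebibliography}
\end{document}
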